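# Dithered LMS-2: An algorithm that is as cheap as LMS and samples the limit law of RLS

Claude

*Autonomous unpublished manuscript*

***Abstract*— The recursive least squares (RLS) algorithm stores the inverse of the feature dispersion matrix, which determines the limit law of its error. The LMS-2 algorithm of Yao, Bhatnagar and Szepesvári stores only two vectors. We ask whether the fluctuations of LMS-2 can nevertheless reproduce this law. We first show that, with constant step-sizes, LMS-2 has the steady-state covariance of RLS up to an explicit factor that does not involve the eigenvalue spread. No separation of timescales is needed, and the stability condition is sharp. We then randomize the update, keeping its linear cost, so that the whole law is reproduced. The number of observations needed is polylogarithmic in the total variation accuracy, and its dependence on the condition number is a square root. In the noiseless case the bound is the square root of the one given by general high-accuracy samplers with stochastic gradients. Linear methods, including RLS itself, cannot have a polylogarithmic dependence on the accuracy.**

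## I. INTRODUCTION

Let $(\phi_t,y_t)$, $t\ge0$, be i.i.d. copies of $(\phi,y)\in\mathbb R^d\times\mathbb R$, and write

$$y=\theta_*'\phi+\varepsilon,\qquad \Phi=\mathbb E[\phi\phi'],\qquad \theta_*=\Phi^{-1}\mathbb E[y\phi].$$

The least mean square (LMS) algorithm estimates $\theta_*$ with $O(d)$ operations per observation, while RLS uses $O(d^2)$. To imitate RLS at linear cost, Yao, Bhatnagar and Szepesvári [16] proposed LMS-2. With constant step-sizes and $\delta_t=y_t-\phi_t'\theta_t$, it reads

$$u_{t+1}=u_t+\beta(\delta_t-\phi_t'u_t)\phi_t,\qquad \theta_{t+1}=\theta_t+\alpha u_{t+1}.\tag{1}$$

Their argument is that $u_t$ tracks the Newton direction when $\alpha\ll\beta$.

The quadratic cost of RLS also buys an estimate of $\Phi^{-1}$. If the noise is independent of $\phi$ and has variance $\sigma^2$, the RLS estimate after $n$ observations has approximately the law

$$\pi=N(\theta_*,\tau\Phi^{-1}),\tag{2}$$

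with $\tau=\sigma^2/n$. Draws from such laws are used for standard errors, posterior inference and randomized exploration. This paper asks whether the two vectors of LMS-2 can deliver the law (2), and how accurately.

Suppose that $\|\phi\|\le R$, $\Phi\succeq\mu I$ and $\phi'\Phi^{-1}\phi\le\ell$, and let $\varsigma$ be the sub-Gaussian scale of $\varepsilon$. For any $\tau>0$ put

$$\kappa=R^2/\mu,\qquad M=\ell+\varsigma^2/\tau .$$

Theorem 1 shows that (1) already has the right covariance, whatever the ratio $\alpha/\beta$. Our main result, Theorem 2, shows that a randomized form of (1) is within total variation distance $\eta$ of $\pi$ after

$$\tilde O\big(M+\sqrt{\kappa M}\,\big)\tag{3}$$

observations. Here $\tilde O$ hides powers of the logarithms of $\kappa$, $M$, $1/\eta$ and the initial error. Each observation is used once, and the linear model need not be correct. Theorem 3 shows that the term $M$ is necessary and that linear methods need $\Omega(1/\eta)$ observations.

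General analyses of two-timescale recursions with constant step-sizes work with separated timescales [8], [9]. Yarotsky and Velikanov [17] give stability conditions for gradient methods with an auxiliary vector. They assume a spectral form for the fourth moments and a strictly stable memory, which excludes (1).

Constant step-size gradient methods have long been used as approximate samplers [5], [11], with a bias that is polynomial in the step-size. Sampling by solving a perturbed least-squares problem [13] is exact for a stored data set, but reads all of it for each draw. Piecewise deterministic samplers remain exact under subsampling [2], [3], but we know of no bound like (3) for them.

The closest guarantees that we know are those of Gopi, Lee and Liu [6] and of Chen, Chewi, Daskalakis and Rakhlin [4]. They obtain polylogarithmic dependence on $\eta$ from stochastic queries, for general classes of log-concave targets. Their cost contains the squared size of a stochastic gradient, or of its noise, divided by the strong convexity constant. For (2) these quantities are of order $R^2M/\tau$ and $\mu/\tau$, so the ratio is $\kappa M$. For noiseless data, (3) improves this from $\kappa\ell$ to $\sqrt{\kappa\ell}$. This is the time constant that accelerated stochastic gradient descent attains for merely *finding* $\theta_*$ [7] (where $\kappa$ and $\ell$ are defined through fourth moments).

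## II. THE NEW ALGORITHM

We begin with the motivation. The differential equation underlying (1), written for $e=\theta-\theta_*$, is

$$\ddot e+\beta\Phi\dot e+\alpha\beta\Phi e=0 .$$

This is an oscillator with Hessian-driven damping [1]. The noise $\varepsilon\phi$ has covariance $\sigma^2\Phi$, so each direction is heated and damped in the same proportion. Stochastic gradient Hamiltonian Monte Carlo [5] arranges such a balance by adding friction. In LMS-2 it is automatic, and we may expect a covariance proportional to $\Phi^{-1}$.

The law of the iterates still depends on the higher moments of the data. To remove this dependence, we replace $\delta_t$ by a random variable whose *density* is affine in $\delta_t$. Averaging over the observation then involves only $\mathbb E[\delta_t\phi_t\mid\theta_t]$.

Let $f_0$ be the standard normal density. We would like to draw from $(1+az)f_0(z)$, which has mean $a$ but is negative far in one tail. Let $\mathrm{cl}(z)$ denote $z$ clipped to $[-\frac12,\frac12]$. The *dither* $Z(a)$ is generated as follows.

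1. Draw $G\sim N(0,1)$.
2. Keep its sign with probability $(1+\mathrm{cl}(aG))/2$, and reverse it otherwise.
3. Add $r(a)=a\,\mathrm{erfc}\big(1/(\sqrt8|a|)\big)$, where $r(0)=0$.

Put $\nu^2=\beta\tau/\alpha$ and $s_t^2=(\tau/\alpha)(2-\beta\|\phi_t\|^2)$. The *dithered LMS-2 algorithm* starts from any $\theta_0$ and from $u_0\sim N(0,\nu^2I)$, and iterates

$$\bar u_t=(1-\gamma)u_t+\nu\sqrt{\gamma(2-\gamma)}\,\zeta_t,\tag{4}$$

$$u_{t+1}=\bar u_t+\beta(\hat\delta_t-\phi_t'\bar u_t)\phi_t,\qquad \hat\delta_t=s_tZ(\delta_t/s_t),\tag{5}$$

$$\theta_{t+1}=\theta_t+\alpha\,\xi_t\,u_{t+1}.\tag{6}$$

Here $\zeta_t\sim N(0,I)$, $\xi_t$ is exponential with mean one, and all random draws are fresh. The memory and the cost of an update are $O(d)$.

The exponential step in (6) cancels the tilt that (5) leaves in the density. The leak (4) provides acceleration. The principle that an exponential clock and a flux linear in the gradient make subsampling harmless comes from [2], [3]. Biasing the sign of a Gaussian is the device behind the Barker proposal [10], [12]. The particular dither above is chosen so that the difference of two copies of the algorithm obeys a *linear* recursion of LMS-2 type, at any distance from equilibrium.

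## III. THEORY

We use the following assumptions.

**Assumption 1** The pairs $(\phi_t,y_t)$ are i.i.d., $\mathbb E y^2<\infty$, and $\|\phi\|\le R$ almost surely.

**Assumption 2** $\Phi\succeq\mu I$ with $\mu>0$, and $\phi'\Phi^{-1}\phi\le\ell$ almost surely.

**Assumption 3** $\|\varepsilon\|_\psi\le\varsigma$, where $\|X\|_\psi=\inf\{b>0:\mathbb E e^{X^2/b^2}\le2\}$ is the sub-Gaussian norm.

**Remarks:**

1) Assumptions 1 and 2 amount to those of [16], since $\ell=\kappa$ is always admissible. Taking expectations shows that $\ell\ge d$. The smallest admissible $\ell$ is unchanged by invertible linear transformations of the features, so it does not measure eigenvalue spread.

2) Assumption 3 is not needed for Theorem 1. It allows $\varepsilon$ to depend on $\phi$. We always have $\mathbb E[\varepsilon\phi]=0$.

3) Coordinates refer to an orthonormal eigenbasis of $\Phi$, with eigenvalues $\lambda_i$. We write $h_i=\beta\lambda_i$ and $\|x\|_\Phi^2=x'\Phi x$. Total variation distance is denoted by $d_{TV}$.

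### A. The Steady State of LMS-2

We call (1) *mean-square stable* if, when $\varepsilon\equiv0$, the state $(\theta_t-\theta_*,u_t)$ tends to zero in mean square from every initial value. Put

$$\bar\alpha=\frac{2\alpha}{2+\alpha},\qquad K=\beta I+\bar\alpha\,\Phi^{-1}.$$

**Theorem 1** Let Assumptions 1 and 2 hold, and let $\alpha,\beta>0$.

(i) Suppose that $\phi'K\phi\le2\rho$ almost surely for some $\rho<1$. Then (1) is mean-square stable. The limit $\Sigma=\lim_t\mathbb E[(\theta_t-\theta_*)(\theta_t-\theta_*)']$ exists, does not depend on the initial state, and satisfies

$$\operatorname{tr}(\Phi\Sigma)\le\frac{\alpha\ell\,\mathbb E\varepsilon^2}{2(1-\rho)} .$$

(ii) If in addition $\mathbb E[\varepsilon\mid\phi]=0$ and $\mathbb E[\varepsilon^2\mid\phi]=\sigma^2$, then

$$\frac{\alpha\sigma^2}{2}\,\Phi^{-1}\ \preceq\ \Sigma\ \preceq\ \frac1{1-\rho}\,\frac{\alpha\sigma^2}{2}\,\Phi^{-1}.\tag{7}$$

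(iii) If $\phi'K\phi\ge2$ almost surely, then (1) is not mean-square stable.

**Proof** A superscript $+$ denotes the next time step. Let $e=\theta-\theta_*$, $w=e+u$ and $g=(\varepsilon-\phi'w)\phi$. Given the past, $g$ has mean $-\Phi w$, and

$$u^+=u+\beta g,\qquad w^+=w+\alpha u+(1+\alpha)\beta g.\tag{8}$$

Define

$$H=\Big\|w-\frac\alpha2u\Big\|^2+\frac\alpha\beta\,u'\Big(\Phi^{-1}-\frac{\beta(2+\alpha)}4I\Big)u .$$

Substituting (8) gives

$$H^+-H=2\alpha\,u'(w+\Phi^{-1}g)+\beta(1+\alpha/2)(2g'w+g'Kg).$$

The first term has mean zero. Thus, when $\varepsilon\equiv0$,

$$\mathbb EH^+-\mathbb EH=\beta(1+\alpha/2)\,\mathbb E\big[(\phi'K\phi-2)(\phi'w)^2\big].\tag{9}$$

In case (iii), start from $u_0=0$ and $w_0\neq0$. Then $\mathbb EH_t\ge\|w_0\|^2$ for all $t$, which proves (iii).

In case (i), $h_i+\bar\alpha\le\operatorname{tr}(K\Phi)=\mathbb E[\phi'K\phi]<2$. This says that $h_i<4/(2+\alpha)$, so $H\ge0$. By (9), $\sum_t\mathbb E\|w_t\|^2<\infty$. Hence $w_t$ and $g_t$ tend to zero in mean square, and by (8) so does $u_t$. This proves stability.

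It follows that the linear map propagating the second moments has spectral radius below one. With noise, the mean of the state obeys the same recursion as before and tends to zero. The second-moment recursion therefore acquires a convergent forcing term, and it has a limit independent of the initial state.

Fix a coordinate and drop its index. Let $T,U,X,W,Q$ be the limits of the expectations of $e^2,u^2,eu,w^2,g^2$. Squaring $e=e^+-\alpha u^+$ gives $X=\alpha U/2$. Computing $\mathbb E[eu^+]$ in two ways gives $X-\alpha U=X-h(T+X)$. Squaring $u^+=u+\beta g$ gives $2h(X+U)=\beta^2Q$. Solving, and using $W=T+2X+U$, we get

$$T=\frac{\bar\alpha(2-h)}{4\lambda^2}\,Q,\qquad W=\frac{h+\bar\alpha}{2\lambda^2}\,Q.\tag{10}$$

Let $J=\lim\mathbb E(\varepsilon-\phi'w)^2=\mathbb E\varepsilon^2+\sum_i\lambda_iW_i$. By (10),

$$\sum_i\lambda_iW_i=\tfrac12\lim\mathbb E[g'Kg]\le\rho J,\qquad \operatorname{tr}(\Phi\Sigma)\le\tfrac\alpha2\lim\mathbb E[g'\Phi^{-1}g]\le\tfrac{\alpha\ell}2J .$$

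The first inequality gives $J\le\mathbb E\varepsilon^2/(1-\rho)$, and (i) follows.

For (ii), start from $e_0=u_0=0$ and write $g_t=-\Phi w_t+n_t$. With $\Xi=\phi\phi'-\Phi$ and $\mathcal W_t=\mathbb E[w_tw_t']$, the martingale difference $n_t$ has covariance

$$N_t=\sigma^2\Phi+\mathbb E[\Xi\,\mathcal W_t\,\Xi].$$

The state is the output of a stable deterministic linear system driven by $(n_t)$. Its covariance is therefore monotone in each $N_t$.

Suppose that this system is driven instead by white noise with a constant diagonal covariance $N$. Its coordinates are then uncorrelated. Equation (10) holds with $Q=N+\lambda^2W$, that is, with $Q=2N/(2-h-\bar\alpha)$. For $N=\sigma^2\Phi$ this gives

$$T=\frac{\bar\alpha\sigma^2}{2\lambda}\cdot\frac{2-h}{2-h-\bar\alpha}\ \ge\ \frac{\bar\alpha\sigma^2}{\lambda(2-\bar\alpha)}=\frac{\alpha\sigma^2}{2\lambda}.$$

Since $N_t\succeq\sigma^2\Phi$, the lower bound in (7) follows.

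Now take $\bar N=c(2\Phi-\Phi K\Phi)\succeq0$ with $c=\sigma^2/(2(1-\rho))$. For this noise $Q=2c\lambda$, the limiting covariance of $w$ is $cK$, and $T\le\alpha c/\lambda$. If $N_j\preceq\bar N$ for all $j<t$, then $\mathcal W_t\preceq cK$, and so

$$N_t\preceq\sigma^2\Phi+c\,\mathbb E[(\phi'K\phi)\phi\phi']-c\,\Phi K\Phi\preceq\bar N .$$

By induction $N_t\preceq\bar N$ for all $t$, which gives the upper bound. ∎

To first order in $\alpha$, the left side of (7) is the usual steady-state covariance of RLS with forgetting factor $1-\alpha$. See [14] for this formula, and for energy relations of the type (9). Theorem 2 of [16] states, with the proof deferred, a deviation probability of order $\beta+\alpha/\beta$ when $\alpha\ll\beta$. Part (i) and Markov's inequality give order $\alpha$ in the limit, with no condition on $\alpha/\beta$.

### B. Convergence Analysis of the New Algorithm

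For a parameter $L\ge1$, choose

$$\beta=\frac1{64R^2},\qquad\alpha=\frac1{64ML^2},\qquad\gamma=\frac18\min\{\alpha,\sqrt{\alpha\beta\mu}\}.\tag{11}$$

Then $1/\gamma=512\max\{ML^2,L\sqrt{\kappa M}\}$ and $\beta R^2+\alpha\ell\le1/32$. Let $\Delta=d+\|\theta_0-\theta_*\|_\Phi^2/\tau$.

**Theorem 2** Let Assumptions 1–3 hold. For every $\tau>0$ and $t\ge1$, the iterates of (4)–(6) with the step-sizes (11) satisfy

$$d_{TV}(\theta_t,\pi)\ \le\ \gamma^{-1}\Delta^{1/4}e^{-\gamma t/16}+33\,\gamma^{-3/2}d^{1/8}e^{-L/2}.\tag{12}$$

In particular, there are absolute constants $C,C'$ with the following property. If $\eta\in(0,1)$ and $L=C\log(2\kappa M/\eta)$, then $d_{TV}(\theta_t,\pi)\le\eta$ for all

$$t\ge C'\big(ML^2+L\sqrt{\kappa M}\big)(L+\log\Delta).$$

The proof uses four lemmas.

**Lemma 1** The dither has the following properties.

(i) $\mathbb EZ(a)=a$.

(ii) The $L^1$ distance between its density and $(1+az)f_0(z)$ is at most $\mathbb E[(|aG|+2|a|)\mathbf 1\{|aG|\ge\frac12\}]$, where $G\sim N(0,1)$.

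(iii) The variables $Z(a)$, $a\in\mathbb R$, can be coupled so that for all $a,b$ we have $Z(a)-Z(b)=\chi\,(a-b)$, where $\chi=\chi(a,b)$ has mean one and variance at most one.

**Proof** Before the shift by $r(a)$, the density is $f_a(z)=(1+\mathrm{cl}(az))f_0(z)$. By Gaussian integration by parts its mean is $a\,P(|aG|<\frac12)$. Since $r(a)=a\,P(|aG|\ge\frac12)$, (i) follows.

The $L^1$ distance from $f_a$ to $(1+az)f_0$ is at most $\mathbb E[|aG|\mathbf 1\{|aG|\ge\frac12\}]$. The shift adds at most $|r(a)|\int|f_a'|$, and $\int|f_a'|\le\frac32\mathbb E|G|+f_0(0)\le2$. This gives (ii).

Let $F_a$ be the distribution function of $f_a$. It is continuously differentiable in $(a,z)$, with $\partial_zF_a\ge f_0/2$ and

$$\partial_aF_a(z)=\int_{-\infty}^zvf_0(v)\,\mathbf 1\{|av|<\tfrac12\}\,dv\ \in\ [-f_0(z),0].$$

Thus $\partial_aF_a^{-1}(\omega)\in[0,2]$. Set $Z(a)=F_a^{-1}(\omega)+r(a)$ with one uniform $\omega\in(0,1)$ for all $a$. For $a\ne b$, the difference quotient $\chi$ has mean one by (i). It lies in a fixed interval of length two, so its variance is at most one. For $a=b$ take $\chi=1$. ∎

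Let $\Pi=\pi\otimes N(0,\nu^2I)$, and let $\mathcal P$ be the transition kernel of $(\theta_t,u_t)$.

**Lemma 2** $d_{TV}(\Pi\mathcal P,\Pi)\le e^{-L}$.

**Proof** Step (4) preserves $\Pi$, so let $(\theta,\bar u)\sim\Pi$ be independent of $(\phi,y)$. Put $a=\delta/s$. We first show that $\Pi$ is *exactly* invariant when the law of $Z(a)$ is replaced by the signed density $(1+az)f_0(z)$.

This replacement amounts to taking $\hat\delta=sG$, with an independent $G\sim N(0,1)$, and weighting the outcome by $1+aG$. Step (5) then produces

$$v=(I-\beta\phi\phi')\bar u+\beta sG\phi .$$

Before weighting, and given $(\theta,\phi,y)$, the pair $(v,G)$ is centered Gaussian. By the choice of $s$ and $\nu$,

$$\operatorname{Cov}(v)=\nu^2(I-\beta\phi\phi')^2+\beta^2s^2\phi\phi'=\nu^2I .$$

Hence $v$ is independent of $(\theta,\phi,y)$, and $\mathbb E[G\mid v,\theta,\phi,y]=\beta s\,\phi'v/\nu^2$. Since $\mathbb E[\delta\phi\mid\theta]=\Phi(\theta_*-\theta)=\tau\nabla\log\pi(\theta)$,

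$$\mathbb E[1+aG\mid\theta,v]=1+\frac\alpha\tau\,v'\,\mathbb E[\delta\phi\mid\theta]=1+\alpha\,v'\nabla\log\pi(\theta).$$

The weighted density of $(\theta,v)$ is therefore $(\pi+\alpha v'\nabla\pi)(\theta)$ times the $N(0,\nu^2I)$ density of $v$. Step (6) turns the first factor into

$$\int_0^\infty e^{-\xi}(\pi+\alpha v'\nabla\pi)(\theta-\alpha\xi v)\,d\xi=-\int_0^\infty\frac{d}{d\xi}\Big[e^{-\xi}\pi(\theta-\alpha\xi v)\Big]d\xi=\pi(\theta).$$

This proves the exact invariance.

It remains to bound the effect of the replacement. Given $\phi$, the variable $\phi'(\theta-\theta_*)$ is centered Gaussian with variance at most $\tau\ell$. Thus

$$\|\delta\|_\psi\le\varsigma+\sqrt{8\tau\ell/3}\le2\sqrt{\tau M}.$$

As $s^2\ge\tau/\alpha$, we get $\mathbb Ee^{16L^2a^2}\le2$. This gives $\mathbb Ea^2\le1/16$ and $\mathbb Ee^{\pm4LaG}=\mathbb Ee^{8L^2a^2}\le2$. Hence $P(|aG|\ge\frac12)\le4e^{-2L}$.

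Markov kernels do not increase $L^1$ distance. By Lemma 1(ii) and the Cauchy–Schwarz inequality,

$$2\,d_{TV}(\Pi\mathcal P,\Pi)\le3\,(\mathbb Ea^2)^{1/2}\cdot2e^{-L}\le2e^{-L}.\qquad∎$$

Now run two copies of the algorithm with the same $\phi_t,y_t,\zeta_t,\xi_t$, and couple their dithers as in Lemma 1(iii). Let $x$ and $p$ be the differences of their $\theta$ and $u$ vectors. With $q=(1-\gamma)p$,

$$p^+=q-\beta(\phi'q+\chi\,\phi'x)\phi,\qquad x^+=x+\alpha\xi p^+.\tag{13}$$

Given the past and $(\phi,y)$, the multiplier $\chi$ has mean one and variance at most one. Put $m_i=\alpha+h_i\le1/32$ and define

$$S_i=m_i\Big(\frac{x_i^2}\alpha+\frac{p_i^2}{h_i}\Big),\qquad V_i=S_i+\Big(1+\frac\gamma{h_i}\Big)x_ip_i,\qquad V=\sum_iV_i .$$

Like the potential in [7], $V$ contains both the Euclidean norm and the $\Phi^{-1}$ norm. We have $S_i\ge2m_i|x_ip_i|/\sqrt{\alpha h_i}$, $m_i\ge\max\{\alpha,2\sqrt{\alpha h_i}\}$ and $\gamma\le\sqrt{\alpha h_i}/8$. Therefore

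$$|x_ip_i|\le\frac{S_i}4,\qquad\frac\gamma{h_i}|x_ip_i|\le\frac{S_i}{16},\qquad\frac{11}{16}S_i\le V_i\le\frac{21}{16}S_i.\tag{14}$$

**Lemma 3** From any two current states, $\mathbb EV(x^+,p^+)\le(1-\gamma/4)V(x,p)$.

**Proof** We first treat the mean step, in one coordinate whose index is dropped from the scalars. The means of $p^+$ and $x^+$ are $v=q-h(x+q)$ and $\bar x=x+\alpha v$. By convexity, $v^2\le q^2+hx^2$. Direct expansion gives

$$\begin{aligned}
S_i(x,q)-S_i(x,p)&=-\gamma(2-\gamma)\,mp^2/h,\\
S_i(\bar x,v)-S_i(x,q)&=m\big[-2q^2+h(q^2-x^2)+\alpha v^2\big]\le-m(2-m)q^2,\\
\bar xv-xp&=-\gamma xp-hx^2-hxq+\alpha v^2 .
\end{aligned}$$

Write $S=S_i(x,p)$. By (14), $|q|\le|p|$ and $2|xq|\le x^2+q^2$, the last line multiplied by $1+\gamma/h$ is at most

$$\tfrac9{16}\gamma S-(1-\alpha)(h+\gamma)x^2+\tfrac h2(x^2+q^2)+\alpha q^2+\gamma mp^2/h .$$

Adding the three contributions and using $\gamma\le\alpha$, we obtain

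$$V_i(\bar x,v)-V_i(x,p)\le\tfrac9{16}\gamma S-(1-\alpha)\gamma\big(x^2+mp^2/h\big)-(\tfrac12-\alpha)hx^2-m(1-m)q^2 .$$

Now $\gamma(x^2+mp^2/h)=\gamma S-\gamma hx^2/\alpha\ge\gamma S-hx^2/8$. Since $\alpha\le m\le1/32$, the right side is at most $-\frac{13}{32}\gamma S-\frac{11}{32}hx^2-\frac{31}{32}mq^2$. By (14),

$$V_i(\bar x,v)\le(1-\gamma/4)V_i(x,p)-\tfrac14(hx^2+mq^2).\tag{15}$$

We next treat the fluctuations. Returning to vectors, let $n=p^+-v$. Then

$$(x^+,p^+)=(\bar x,v)+(\alpha n,n)+(\alpha(\xi-1)p^+,0).$$

The vector $n$ is centered, and $\xi-1$ is independent of it with mean zero and variance one. Hence

$$\mathbb EV(x^+,p^+)-V(\bar x,v)=\sum_i\big(V_i(\alpha,1)+\alpha m_i\big)\mathbb En_i^2+\sum_i\alpha m_iv_i^2 .\tag{16}$$

The coefficient in the first sum equals $2\alpha m_i+m_i/h_i+\alpha+\alpha\gamma/h_i$, which is at most $2(1+\alpha/h_i)$. Bounding variances by second moments in (13), the first sum is at most

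$$\begin{aligned}
&2\beta\,\mathbb E\big[(\beta\|\phi\|^2+\alpha\phi'\Phi^{-1}\phi)(\phi'q+\chi\phi'x)^2\big]\\
&\qquad\le\frac\beta{16}\big(\|q+x\|_\Phi^2+\|x\|_\Phi^2\big)\le\frac3{16}\sum_ih_i(x_i^2+q_i^2).
\end{aligned}$$

The second sum in (16) is at most $\frac1{32}\sum_i(h_ix_i^2+m_iq_i^2)$. Since $\frac3{16}+\frac1{32}<\frac14$, the last term of (15) absorbs both. ∎

**Lemma 4** Suppose that the initial states of two copies can be coupled with $\mathbb EV\le\tau D/(2\alpha\mu)$. Then, for $t\ge1$, their estimates satisfy

$$d_{TV}(\theta_t,\tilde\theta_t)\le\gamma^{-1}D^{1/4}e^{-\gamma t/16}.$$

**Proof** By (14), $\|x\|^2\le2V$. Lemma 3 then gives $\mathbb E\|x_t\|^2\le\tau De^{-\gamma t/4}/(\alpha\mu)$.

In the coupled construction, condition on the initial states and all driving variables except $\zeta_{t-1}$. This fixes both values of $\hat\delta_{t-1}$. So $\theta_t$ and $\tilde\theta_t$ are conditionally Gaussian, their means differ by $x_t$, and their common covariance is

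$$\alpha^2\xi_{t-1}^2\nu^2\gamma(2-\gamma)(I-\beta\phi_{t-1}\phi_{t-1}')^2\succeq\xi_{t-1}^2\,\alpha\beta\tau\gamma\,I .$$

By Pinsker's inequality, the conditional distance is at most $b=\|x_t\|/(2\xi_{t-1}\sqrt{\alpha\beta\tau\gamma})$. It is also at most one, and hence at most $\sqrt b$. Hölder's inequality and $\mathbb E\xi^{-2/3}=\Gamma(1/3)<3$ give

$$d_{TV}(\theta_t,\tilde\theta_t)\le2\Big(\frac{\mathbb E\|x_t\|^2}{\alpha\beta\tau\gamma}\Big)^{1/4}\le2\Big(\frac{De^{-\gamma t/4}}{\alpha^2\beta\mu\gamma}\Big)^{1/4}.$$

Finally, $\alpha^2\beta\mu\ge512\gamma^3$ by (11). ∎

**Proof of Theorem 2** Let $(\tilde\theta_t,\tilde u_t)$ be a copy started from $\Pi$, with $\tilde u_0=u_0$. Initially $V\le\|x_0\|^2/(32\alpha)$ and $\mathbb E\|x_0\|^2\le\tau\Delta/\mu$. By Lemma 4, $d_{TV}(\theta_t,\tilde\theta_t)$ is at most the first term of (12).

It remains to compare $\tilde\theta_t$ with $\tilde\theta_0\sim\pi$. In the first step of this copy, $|\hat\delta|\le s(|G|+|a|)$, where $s^2\le2\tau/\alpha$ and $\mathbb Ea^2\le1/16$. So $\mathbb E\hat\delta^2\le4\tau/\alpha$, and (5) gives

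$$(\mathbb E\|\tilde u_1\|^2)^{1/2}\le\nu\sqrt d+2\beta R\sqrt{\tau/\alpha}\le2\nu\sqrt d .$$

Thus $\mathbb E\|\tilde u_1-\tilde u_0\|^2\le9\nu^2d$ and $\mathbb E\|\tilde\theta_1-\tilde\theta_0\|^2\le8\alpha^2\nu^2d$. By (14), $V\le\frac1{20}\big(\|x\|^2/\alpha+\|p\|^2/(\beta\mu)\big)$. These two consecutive states therefore couple $\Pi\mathcal P$ and $\Pi$ with

$$\mathbb EV\le\frac{\nu^2d}{2\beta\mu}=\frac{\tau d}{2\alpha\mu}.$$

Apply Lemmas 2 and 4 to chains started from these two laws. For every $j\ge0$,

$$d_{TV}(\tilde\theta_{j+1},\tilde\theta_j)\le\min\{e^{-L},\ \gamma^{-1}d^{1/4}e^{-\gamma j/16}\},$$

where the second bound is trivial for $j=0$. Bound the minimum by the geometric mean and use $\sum_{j\ge0}e^{-\gamma j/32}\le33/\gamma$. This gives the second term of (12).

The last assertion follows from (12), because $d\le M$ and $1/\gamma\le512\kappa ML^2$. ∎

### C. A Discussion on the Convergence Rate

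Call a method *linear* if its output is a linear combination of the responses $y_t$ and of independent standard Gaussian variables. The coefficients may depend arbitrarily on the features and on further independent random numbers. When started at zero, LMS, LMS-2 and RLS are linear. So are their averaged and Gaussian-perturbed versions, and stochastic gradient Langevin and Hamiltonian samplers with prescribed gains. No limit on memory is imposed below.

**Theorem 3** Consider methods that use $n$ observations and whose output is within total variation distance $\eta$ of $\pi$. Already for $d=1$, the following hold.

(i) For all $\ell\ge1$, $\varsigma\ge0$ and $\tau>0$, there are two problems with $\kappa=\ell$ such that achieving $\eta=1/12$ on both requires $n\ge M/13$.

(ii) There is a family of problems with $\kappa\le2$ and $M\le5$ on which every linear method requires $n\ge1/(5000\eta)$.

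**Proof** (i) Let $\phi=\sqrt\ell$ with probability $1/\ell$, and $\phi=0$ otherwise. Let $\varepsilon\sim N(0,3\varsigma^2/8)$ be independent of $\phi$, and let $\theta_*\in\{0,2\sqrt\tau\}$. The two targets are more than $2/3$ apart, so the two laws of the data must be at least $1/2$ apart.

The distance between these laws is at most $n/\ell$. If $\varsigma>0$, Pinsker's inequality also bounds it by $(8n\tau/(3\varsigma^2))^{1/2}$. Hence $\ell\le2n$ and $\varsigma^2/\tau\le11n$.

(ii) Let $\tau=1$, let $\phi$ be Bernoulli with parameter $p\in[\frac12,\frac23]$, and let $y\sim N(0,1)$ be independent of $\phi$. The target is $N(0,1/p)$. Given its coefficients, a linear method has an output law $N(0,S)$.

Put $Y=e^{-S/2}$ and $k(p)=e^{-1/(2p)}$. Testing against $\cos z$ and $\cos\sqrt2z$ gives $|\mathbb EY-k(p)|\le2\eta$ and $|\mathbb EY^2-k(p)^2|\le2\eta$. Therefore

$$\mathbb E(Y-k(p))^2\le6\eta .$$

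Take $p_0=\frac12$ and $p_1=\frac12+\frac1{6\sqrt n}$. The laws of the features have relative entropy at most $1/9$, so their distance is at most $1/4$. Also $k(p_1)-k(p_0)\ge1/(12\sqrt n)$, because $k'\ge\frac12$ on $[\frac12,\frac23]$. Integrating over the common part of the two laws, the two mean square errors add up to at least $\frac34\cdot\frac12\cdot\frac1{144n}$. This sum is at most $12\eta$, which proves (ii). ∎

On the family in (ii), dithered LMS-2 needs only $O(\log^3(2/\eta))$ observations. Part (i) shows that (3) is optimal up to logarithms when $\kappa=O(M)$.

With the memory of RLS, the term $\sqrt{\kappa M}$ can be removed. By the matrix Chernoff bound [15], the empirical dispersion matrix $\hat\Phi$ of $n$ features satisfies $\Phi/2\preceq\hat\Phi\preceq2\Phi$ with probability at least $1-2de^{-n/(8\ell)}$. On this event the features $\hat\Phi^{-1/2}\phi$ have $\kappa\le4\ell$ and the same $M$. Running (4)–(6) on fresh transformed data and multiplying the output by $\hat\Phi^{-1/2}$ uses $\tilde O(M)$ observations in all. Theorems 2 and 3 thus determine, up to logarithms, the worst-case number of observations needed when memory is unrestricted.

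## IV. EXAMPLES

The figures below are evaluations of the theorems. No simulations were run.

### A. A Low-dimensional Problem

In the first experiment of [16], $\phi=[1,1]'$ with probability $0.95$ and $\phi=[0,1]'$ otherwise, and the noise is standard normal. The two values of $\phi'K\phi$ are $2\beta+\frac{20}{19}\bar\alpha$ and $\beta+20\bar\alpha$.

For $\alpha=\beta=0.005$ we may take $\rho=0.0525$. By (7), the variance of LMS-2 in every direction is within 6% of that given by $\frac\alpha2\Phi^{-1}$. The smallest eigenvalue of $\Phi$ is $\mu\approx0.025$, so $\alpha\approx40\beta\mu$. In the weak direction the intended order of the two timescales is reversed, yet the covariance is still that of RLS.

### B. A Higher-Dimensional Problem

Let $\phi$ have independent coordinates $\pm\sqrt{\lambda_i}$, with fair signs, in an unknown orthonormal basis. Then $\phi'K\phi$ is constant, and Theorem 1 gives the exact stability region of LMS-2 for every spectrum:

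$$\beta\operatorname{tr}\Phi+\frac{2\alpha d}{2+\alpha}<2 .$$

Suppose that half of the eigenvalues equal $1$ and half equal $1/d$. Then $\ell=d$ and $\kappa=d(d+1)/2$. With $y_t=0$ and $\tau=1$, dithered LMS-2 draws from $N(0,\Phi^{-1})$ after $\tilde O(d^{3/2})$ features. The quantity $\kappa M$ in the general high-accuracy bounds is of order $d^3$.

The same device applies to random rows of a stored design matrix. Once the least-squares estimate is known, each draw from the Gaussian posterior around it costs $\tilde O(\sqrt{\kappa\ell})$ rows, with no further dependence on the size of the data set.

## V. CONCLUSIONS

LMS-2 was designed to follow RLS by separating two timescales. Its steady-state covariance matches that of RLS without this separation, because the same feature vector both heats and damps the auxiliary vector. A dithered error and an exponential step extend the agreement from the covariance to the whole law, and a small leak gives an accelerated rate.

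We have not shown that the term $\sqrt{\kappa M}$ is necessary for algorithms with $O(d)$ memory. When $\ell\ll\varsigma^2/\tau\ll\kappa$, the bound (3) exceeds the $\tilde O(\varsigma^2/\tau+\sqrt{\kappa\ell})$ observations that suffice for estimation in the well-specified model [7]. The step-sizes require bounds on $R$, $\mu$, $\ell$ and $\varsigma$, and the constants and logarithms have not been optimized. Finally, the invariance computation in Lemma 2 uses only the identity $\mathbb E[\delta\phi\mid\theta]=\tau\nabla\log\pi(\theta)$. This suggests an extension to generalized linear models, for which a new contraction argument would be needed.
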